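# Finding an *n*-step vector in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem (LCP) needs only linearly many pivots once an *n*-step vector for its matrix is supplied. The known general way to find such a vector for a **P**-matrix is linear programming, whose known running time bounds depend on the size of the entries. For the degenerate extension of the property, Chu left efficient recognition open. We give a deterministic strongly polynomial algorithm that decides whether a rational matrix is a **P**₀-matrix with an extended *n*-step vector and, if so, describes all such vectors. LCPs with these matrices are therefore solvable in strongly polynomial time from their data alone. So are LCPs with a hidden Minkowski matrix whose hidden factors are not given, and linear programs over a combinatorial cube with a known vertex.

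## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $\mathrm{LCP}(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad w=q+Mz\ge 0,\qquad z^Tw=0 .$$

Pang and Chandrasekaran [17] showed that Lemke's algorithm solves it within $n+1$ pivots if the covering vector is an *n-step vector* for $M$. Chu [3] extended the notion and the result to matrices with singular principal submatrices; see also [1, 18]. The resulting bound of $O(n^3)$ operations does not depend on the numbers in the problem, but it presupposes that the vector is known.

Explicit vectors are available for some subclasses, such as the strictly row diagonally dominant matrices with positive diagonal [17]. In general, a **P**-matrix has an $n$-step vector exactly when its transpose is hidden Minkowski [14, 17], and the vector can then be found by linear programming [16, 17]. This gives a polynomial bound, but not a strongly polynomial one. In the degenerate case, Chu's theorem on parametric pivoting [3, Theorem 17] assumes that $M$ has an extended $n$-step vector and that all principal pivot transforms of $M$ have nonnegative diagonals. Her paper ends by asking for an efficient test of these assumptions.

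We prove that the following tasks, for rational data, have deterministic strongly polynomial algorithms.

1. Decide whether $M$ is a **P**-matrix with an $n$-step vector, and find all such vectors (Theorem 17).
2. Decide whether $M$ satisfies Chu's assumptions, which hold exactly for the **P**₀-matrices with an extended $n$-step vector. If it does, find all such vectors and solve $\mathrm{LCP}(q,M)$ (Theorem 22 and Corollary 23).
3. Recognize a hidden Minkowski matrix and solve an LCP defined by it, given only the matrix and $q$ (Corollary 18).
4. Optimize a linear function over a polytope that is combinatorially a cube, given its facet inequalities and one vertex (Corollary 19).

Even checking a proposed vector involves optimization. Suppose $p$ is an $n$-step vector for a **P**-matrix $M$. Then $(p,\theta)$ is one for $\left[\begin{smallmatrix}M&0\\c^T&1\end{smallmatrix}\right]$ exactly when $\theta>\max\{c^Tx:x\ge0,\ Mx\le p\}$. Linear programs of this kind include discounted Markov decision problems with two actions per state; see [10] for the connections. Strongly polynomial bounds for Markov decision problems have been published for a fixed discount factor [22] and for deterministic transitions [19]. We know of no published bound of this kind in general (see [8]), and a recent preprint shows that direct path following cannot provide one [12].

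Our proof therefore has two parts. The first solves problems whose Markov structure is visible, by an algorithm that treats the vector data only through linear operations and comparisons. The second uses this linearity to uncover the hidden structure one index at a time.

Several ingredients come from earlier work. Parametric search is due to Megiddo [13]. Solving rounded linear programs in order to discard variables goes back to Tardos [20]. Our estimates concern the max central path of Allamigeon et al. [2], and our way of counting progress is in the spirit of Vavasis and Ye [21].

Section 2 collects background and two algorithmic tools. Section 3 proves an estimate based on shortest paths, and Section 4 turns it into an exact algorithm. Sections 5 and 6 treat the nondegenerate and degenerate cases.

## 2. Background

### 2.1. Notation and matrix classes

We write $M_{\alpha\beta}$ for the submatrix with rows $\alpha$ and columns $\beta$, $e$ for a vector of ones, and $\operatorname{pos}G$ for the cone generated by the columns of $G$. The empty determinant is 1.

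A matrix is in **P** (**P**₀) if its principal minors are positive (nonnegative). It is in **Z** if its off-diagonal entries are nonpositive, and $\mathbf K=\mathbf P\cap\mathbf Z$. We use the following standard facts [5].

- If $M\in\mathbf P$, then $\mathrm{LCP}(q,M)$ has a unique solution, which depends continuously on $q$.
- A **Z**-matrix $C$ is in **K** if and only if $Cx>0$ for some $x>0$. In that case $C^T\in\mathbf K$ and $C^{-1}\ge0$.
- If $M\in\mathbf P_0$, then $M+tI\in\mathbf P$ for all $t>0$.
- For nonsingular $M_{\alpha\alpha}$, the $i$-th diagonal entry of the principal pivot transform (PPT) of $M$ on $\alpha$ is $\det M_{\beta\beta}/\det M_{\alpha\alpha}$, where $\beta$ is the symmetric difference of $\alpha$ and $\{i\}$.

Input numbers are rationals, given by numerator and denominator. An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the dimensions and its intermediate numbers have polynomial encoding length. Gaussian elimination is such an algorithm [6].

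### 2.2. The *n*-step property and its witnesses

**Definition 1.** A vector $p>0$ is an *$n$-step vector* for $M$ if every $M_{\alpha\alpha}$ is nonsingular and $M_{\alpha\alpha}^{-1}p_\alpha>0$. It is an *extended $n$-step (ENS) vector* if $p_\alpha\in\operatorname{pos}M_{\alpha\alpha}$ for every $\alpha$. The set of ENS vectors is $\Delta_M$.

This form of the ENS property is the one in [3, Theorem 8].

**Theorem 2 ([3, 4]).** *Let $p\in\Delta_M$. With covering vector $p$, Lemke's algorithm solves every $\mathrm{LCP}(q,M)$ within $\operatorname{rank}(M)$ iterations. Moreover, $M$ is strictly semimonotone: every nonzero $x\ge0$ has an index $i$ with $x_i(Mx)_i>0$.*

For $i\in\alpha$, let $D_M(\alpha,i;p)$ be the determinant of $M_{\alpha\alpha}$ with column $i$ replaced by $p_\alpha$. Put $\beta=\alpha\setminus\{i\}$. Whenever the respective inverses exist,

$$
\begin{aligned}
D_M(\alpha,i;p)&=\det M_{\alpha\alpha}\cdot(M_{\alpha\alpha}^{-1}p_\alpha)_i,\\
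D_M(\alpha,i;p)&=\det M_{\beta\beta}\cdot(p_i-M_{i\beta}M_{\beta\beta}^{-1}p_\beta).
\end{aligned}\tag{1}
$$

Define
$$\Lambda(M)=\{p: D_M(\alpha,i;p)\ge0\text{ for all }\alpha\text{ and }i\in\alpha\}.$$
Taking singletons for $\alpha$ shows that $\Lambda(M)\subseteq\mathbb R^n_+$.

**Definition 3.** A *witness* for $M$ is a pair $(X,r)$ such that $X$ and $XM$ are **Z**-matrices, $r>0$, $r^TX>0$ and $r^TXM>0$.

By Pang's characterization [15], $M$ has a witness if and only if $M^T$ is *hidden Minkowski*, that is, a hidden **Z**-matrix that belongs to **P**.

Every **P**-matrix has a natural candidate for $X$. For each $i$, put $J=\{1,\dots,n\}\setminus\{i\}$ and let $z^i$ solve

$$\mathrm{LCP}\big(-(M_{iJ})^T,\ (M_{JJ})^T\big).\tag{2}$$

The *canonical matrix* $X$ of $M$ has $X_{ii}=1$ and $X_{iJ}=-(z^i)^T$. The inequalities in (2) say precisely that $X$ and $XM$ are **Z**-matrices. If $\beta$ is the support of $z^i$, then $(z^i_\beta)^T=M_{i\beta}M_{\beta\beta}^{-1}$, so

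$$(Xp)_i=D_M(\beta\cup\{i\},i;p)/\det M_{\beta\beta}.\tag{3}$$

The next result is essentially due to [14, 15, 17]. We prove it in the explicit form that we need.

**Proposition 4.** *The following are equivalent.*

(a) *$M$ has a witness.*

(b) *$M\in\mathbf P$ and $M$ has an $n$-step vector.*

(c) *$M\in\mathbf P$ and its canonical matrix $X$ is in $\mathbf K$.*

*In this case $(X,X^{-T}d)$ is a witness whenever $d>0$ and $M^Td>0$. The $n$-step vectors are the solutions of $Xp>0$, and $\Lambda(M)=\{p:Xp\ge0\}$.*

*Proof.* Let $(X,r)$ be any witness. Let $E_\alpha$ have the columns of $M$ in the positions $\alpha$ and those of $I$ elsewhere. Then $XE_\alpha$ is a **Z**-matrix with $r^TXE_\alpha>0$, so it is in **K**. Since $\det(XE_\alpha)=\det X\det M_{\alpha\alpha}$, we obtain $M\in\mathbf P$. The $\alpha$-part of $(XE_\alpha)^{-1}Xp$ is $M_{\alpha\alpha}^{-1}p_\alpha$. It is positive if $Xp>0$ and nonnegative if $Xp\ge0$. Taking $p=X^{-1}e$ proves (b).

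Under (b), equations (1) and (3) give $Xp>0$ for the canonical matrix and any $n$-step vector $p$. Hence (c) holds.

Under (c), let $z$ solve $\mathrm{LCP}(M^Te-e,M^T)$. Then $d=z+e$ satisfies $d>0$ and $M^Td>0$. For any such $d$, the vector $r=X^{-T}d$ is positive, $r^TX=d^T>0$, and $r^TXM=d^TM>0$. This proves (a).

The two descriptions follow from the first paragraph and (3). ∎

### 2.3. Linear algorithms

Consider an algorithm whose input consists of a matrix and a vector of *data*. We call it *linear* if it performs polynomially many operations in the dimensions and uses only two kinds of numbers.

- *Constants* are computed from the matrix and from the outcomes of earlier comparisons. Their encoding lengths are polynomial in that of the matrix.
- *Forms* are obtained from the data by addition and by multiplication with constants. Forms may be compared with one another and with zero.

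Along any branch of the computation, each form is a linear function of the data. The product of the denominators of the constants used so far is a common denominator for all coefficients of these functions. Each operation increases the largest coefficient by at most a factor 2 or the absolute value of the constant used. The coefficients thus have polynomial length, and a linear algorithm is strongly polynomial.

**Lemma 5 (parametric search [13]).** *Let $\mathcal A$ be a linear algorithm that answers yes or no on the data $y+td$ for every $t>0$, where $d$ is a constant vector. A linear algorithm with data $y$ finds $0\le t_1<t_2\le\infty$ such that:*

(i) *$\mathcal A$ follows a single known branch for all $t\in(t_1,t_2)$;*

(ii) *$\mathcal A$ answers no at $t_1$ unless $t_1=0$, and yes at $t_2$ unless $t_2=\infty$.*

*The answer need not be monotone in $t$.*

*Proof.* Start with $(0,\infty)$ and simulate $\mathcal A$ with $t$ symbolic. Each comparison asks for the sign of $f+\sigma t$, where $f$ is a form in $y$ and $\sigma$ is a constant of polynomial length. If $\sigma\ne0$ and $-f/\sigma$ lies inside the current interval, run $\mathcal A$ at that point. Make the point the new $t_1$ if the answer is no, and the new $t_2$ otherwise. The sign is now constant on the open interval, and the simulation continues. The operation count is at most quadratic in that of $\mathcal A$. ∎

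The second tool searches a box whose side lengths may be arbitrarily different.

**Lemma 6.** *Let $W\subseteq\mathbb R^m$ be the column space of a constant matrix, and let $0<\delta<1$ be a rational of encoding length polynomial in $m$. There is a linear algorithm that, given data $c$ and $l<h$, either returns a point of $c+W$ in the box $[l,h]$ or fails. It does not fail if $c+W$ meets the box $[\,l+\delta(h-l),\ h-\delta(h-l)\,]$.*

*Proof.* Translate so that $l=0$. Take a nonzero generator $g$ of $W$, choose $i$ maximizing $|g_i|/h_i$, and scale $g$ so that $g_i=1$. The choice needs only comparisons between the forms $|g_a|h_b$ and $|g_b|h_a$. Use $g$ to eliminate coordinate $i$ from $c$ and from the unused generators, and repeat.

We obtain a basis $g^1,\dots,g^k$ of $W$, pivots $i_1,\dots,i_k$, and a vector $\tilde c\in c+W$ that vanishes at the pivots. The points of $c+W$ are

$$s=\tilde c+\sum_{j=1}^k t_jh_{i_j}g^j .\tag{4}$$

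Write $(s_a/h_a)_a=b+Gt$. The entries of $G$ have absolute value at most 1, and its pivot rows form a unit lower triangular matrix. Thus $0\le s\le h$ implies $|t_j|\le2^{j-1}$ and $\|b\|_\infty\le2^m$. If the last bound is violated, report failure.

Otherwise approximate each entry of $b$ and $G$ within $\delta2^{-m-1}$ by bisection. Each entry is a ratio of two forms, so this uses only comparisons of forms. With the resulting constants $b'$ and $G'$, solve

$$\tfrac\delta2e\le b'+G't\le(1-\tfrac\delta2)e,\qquad |t_j|\le2^{j-1}.$$

This system has encoding length polynomial in $m$, so it can be solved in time polynomial in $m$ [9]. Within the bounds on $t$, rounding changes each coordinate by at most $\delta/2$. Hence the system is feasible under the stated hypothesis, and each of its solutions gives a point (4) of the box. ∎

We call $\delta$ the *tolerance* in this lemma.

## 3. Dominant systems and their slack ranges

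**Definition 7.** A *dominant system* has nodes $0,1,\dots,n$ and a finite set of *actions*. Each action $a$ has an owner $i(a)\in\{1,\dots,n\}$ and rates $\rho_{aj}\ge0$ for the nodes $j\ne i(a)$, with $\rho_{a0}>0$. Each of the nodes $1,\dots,n$ owns at least one action. For $v\in\mathbb R^n$, put $v_0=0$ and

$$(Bv)_a=\sum_{j\ne i(a)}\rho_{aj}\,(v_j-v_{i(a)}).$$

Given $c$, a vector $s=c+Bv$ is *feasible* if $s\ge0$. It is a *solution* if, in addition, each of the nodes $1,\dots,n$ owns an action with $s_a=0$.

A *policy* $\pi$ selects one action for each of these nodes. The corresponding submatrix $-B_\pi$ is a **Z**-matrix with positive row sums, so it is in **K**. In particular, $s$ determines $v$.

**Lemma 8.** *There is a unique solution $s^*=c+Bv^*$, and $v\le v^*$ for every feasible $s=c+Bv$. If $\pi^*$ is a policy on which $s^*$ vanishes, then there are fixed numbers $x_a>0$ such that*

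$$\operatorname{gap}(s):=e^T(v^*-v)=\sum_{a\in\pi^*}x_as_a .\tag{5}$$

*Proof.* A sufficiently negative multiple of $e$ gives a feasible vector. Feasibility implies $v\le(-B_\pi)^{-1}c_\pi$ for any policy $\pi$, so $e^Tv$ attains a maximum over the feasible set. A maximizer gives a solution, since otherwise one of its coordinates could be increased.

For any solution and an associated policy $\pi^*$, we have $v^*-v=(-B_{\pi^*})^{-1}s_{\pi^*}$. This gives $v\le v^*$, uniqueness, and (5). ∎

Add an auxiliary action $o$, owned by node 0, with rate 1 to every other node. Let $\hat Bv=(Bv,e^Tv)$ be the enlarged map, and let $m$ be the number of actions including $o$. Vectors in $\mathbb R^m$ are written with the $o$-coordinate last. That coordinate is ignored when such a vector is compared with a vector $s$ as above.

For $u\in\mathbb R^m_+$, define

$$F(u)=\{u+\hat Bv:v\in\mathbb R^n\}\cap\mathbb R^m_+,\qquad \omega_a(u)=\max\{y_a:y\in F(u)\}.$$

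The set $F(u)$ is bounded, because its constraints bound $v$ from above and $e^Tv$ from below. The map $\omega$ is monotone and positively homogeneous. It satisfies $\omega(u)\ge u$, and $\omega(y)=\omega(u)$ for $y\in F(u)$. If $u_o>0$, the choice $v=-(u_o/n)e$ shows that $\omega(u)>0$.

Averaging the $m$ maximizers gives

$$\text{a point }y\in F(u)\text{ with }\ \omega(u)/m\le y\le\omega(u).\tag{6}$$

It follows that

$$\omega(\omega(u))\le\omega(my)=m\,\omega(u).\tag{7}$$

The definition of $\omega$ involves linear programs, but shortest paths suffice to estimate it. For each action $a$, including $o$, and each $j$ with $\rho_{aj}>0$, draw an arc from $i(a)$ to $j$ of length $u_a/\rho_{aj}$. This digraph is strongly connected. Let $\operatorname{dist}_u$ denote its distances, and put

$$T(u)_a=u_a+\sum_{j\ne i(a)}\rho_{aj}\operatorname{dist}_u(j,i(a)).$$

The $n$-fold iterate $T^n(u)$ is computed by a linear algorithm with data $u$, for example by using [7] for the distances.

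**Theorem 9.** *With $\kappa=(nm)^n$, every $u\in\mathbb R^m_+$ satisfies*
$$\omega(u)\le T^n(u)\le\kappa\,\omega(u).$$

*Proof.* We begin with the upper bound. Fix $a$ and set
$$v_j=\big(\operatorname{dist}_u(j,i(a))-\operatorname{dist}_u(0,i(a))\big)/n .$$
By the triangle inequality, $\rho_{bj}(v_j-v_{i(b)})\ge-u_b/n$ for all $b$ and $j$. Hence $u+\hat Bv\in F(u)$, and its $a$-th coordinate is at least $T(u)_a/n$. So $T(u)\le n\,\omega(u)$, and (7) gives $\omega(T(u))\le nm\,\omega(u)$. Iterating,
$$T^n(u)\le\omega(T^n(u))\le\kappa\,\omega(u).$$

For the lower bound, let $y=u+\hat Bv\ge0$ and put
$$f_a=u_a+\sum_j\rho_{aj}\max\{v_j-v_{i(a)},0\}.$$
Then $y_a\le f_a$, and $y_a\ge0$ implies

$$\rho_{aj}(v_{i(a)}-v_j)\le f_a\quad\text{for every }j.\tag{8}$$

We show by induction on $k$ that $f_a\le T^k(u)_a$ whenever at most $k$ nodes have a value of $v$ greater than $v_{i(a)}$. For $k=0$ we have $f_a=u_a$.

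Let $k\ge1$, write $u'=T^{k-1}(u)\ge u$, and suppose $v_j>v_{i(a)}$. Follow a shortest path from $j$ to $i(a)$ for the lengths given by $u'$, and stop at the first node whose value is at most $v_{i(a)}$. The tail of each arc traversed has at most $k-1$ nodes above it. By (8) and the induction hypothesis, $v$ decreases along that arc by no more than its length. Hence $v_j-v_{i(a)}\le\operatorname{dist}_{u'}(j,i(a))$. Multiplying by $\rho_{aj}$ and summing gives $f_a\le T(u')_a$.

There are $n+1$ nodes, so $k=n$ covers all actions, and $y\le T^n(u)$. ∎

The factor $\kappa$ is large, but it does not depend on the rates and it has only $O(n\log m)$ bits. This is what Lemma 6 requires.

## 4. Strongly polynomial termination for dominant systems

The algorithm maintains a vector $\ell\ge0$ indexed by the ordinary actions. On its support $L$, this vector is an upper bound for $s^*$. In each round we either remove a bound that is shown to be far too large, or add new bounds of which at least one is nearly tight. We never need to know which one that is.

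Fix the constants

$$R=3m\kappa,\qquad \varepsilon=\frac1{2\kappa R},\qquad \gamma=\frac{\varepsilon}{m\kappa},\qquad \eta=\frac\gamma4,\qquad \delta=\frac{\gamma^2}4 .$$

For $\lambda\ge0$, put $\Omega(\lambda)=\omega(s^*,\lambda)$. The points of $F(s^*,\lambda)$ are the pairs $(s,\lambda-\operatorname{gap}(s))$ with $s$ feasible and $\operatorname{gap}(s)\le\lambda$. Consequently

$$\Omega_o(\lambda)=\lambda,\qquad \omega(s,\lambda)=\Omega(\lambda+\operatorname{gap}(s))\quad\text{for feasible }s.\tag{9}$$

For $\mu>0$, the procedure $\mathrm{Test}(\ell,\mu)$ computes $U=T^n(\ell,\mu)>0$. If $U_o>2\kappa\mu$, it answers no. Otherwise it applies Lemma 6 to $c+\operatorname{range}B$ and the box $[\delta U,3U]$, with tolerance $\delta/3$. It answers yes if a point $s$ is returned, and no if not. This is a linear algorithm with data $(c,\ell,\mu)$. It is certain to answer yes if

$$U_o\le2\kappa\mu\quad\text{and some feasible }s\text{ satisfies }2\delta U\le s\le2U.\tag{10}$$

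**Lemma 10.** *For fixed $\ell$, the test answers yes for all sufficiently large $\mu$. Whenever it answers yes and returns $s$,*
$$s^*\le\Omega(\mu)\le RU\qquad\text{and}\qquad\operatorname{gap}(s)\le\mu/\varepsilon .$$

*Proof.* The difference $\omega_o(\ell,\mu)-\mu$ does not depend on $\mu$, so $U_o\le2\kappa\mu$ for large $\mu$. By (6) and Theorem 9, there is $\hat s\in\ell+\operatorname{range}B$ with $U/(m\kappa)\le\hat s\le U$. Every coordinate of $U\ge\mu\,\omega(0,1)$ tends to infinity with $\mu$, and $2\delta<1/(m\kappa)$. Hence $\hat s+c-\ell$ satisfies (10) for large $\mu$.

If the answer is yes, then $(s,\mu)\le3U\le3\kappa\,\omega(\ell,\mu)$. By (9) and (7),
$$\Omega(\mu+\operatorname{gap}(s))=\omega(s,\mu)\le3\kappa m\,\omega(\ell,\mu)\le RU .$$
This proves the first assertion. The $o$-coordinate gives $\operatorname{gap}(s)\le RU_o\le\mu/\varepsilon$. ∎

**Lemma 11.** *After a yes answer, a linear algorithm finds a feasible $s'$ with $\operatorname{gap}(s')\le\eta\mu$.*

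*Proof.* Put $g=\operatorname{gap}(s)$, $\Gamma=\mu/\varepsilon\ge g$ and $\tau=\eta\varepsilon/3$. The affine space $(s,0)+\operatorname{range}\hat B$ consists of the pairs $(s',g-\operatorname{gap}(s'))$. For $\theta\in[0,\Gamma]$, apply Lemma 6 to this space and the box
$$[0,2RU]\times[\theta,\theta+2\Gamma],$$
with tolerance $\tau\delta/(2R)$.

The point $(1-\tau)(s^*,g)+\tau(s,0)$ has its ordinary coordinates in $[\tau\delta U,RU]$ and its last coordinate in $[g-\tau\Gamma,\Gamma]$. So the call succeeds whenever $\theta\le g-2\tau\Gamma$.

Now bisect $[0,\Gamma]$, starting with $(s,0)$ as the stored point. After a success, raise the lower end and store the returned point. After a failure, lower the upper end. The upper end always exceeds $g-2\tau\Gamma$, and the last coordinate of the stored point is at least the lower end. After $\lceil\log_2(1/\tau)\rceil$ steps, the stored point has gap at most $3\tau\Gamma=\eta\mu$. ∎

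**Algorithm 12.**

**Step 0.** (*Start of a phase.*) Set $\ell=0$ and compute the constants for the current system.

**Step 1.** (*Search.*) Apply Lemma 5 to $\mathrm{Test}(\ell,\mu)$ with parameter $\mu$, obtaining $(t_1,t_2)$.

- If the answer on the interval is yes and $t_1=0$, go to Step 4.
- If it is yes and $t_1>0$, set $\mu'=t_1$ and $\mu=\min\{2t_1,(t_1+t_2)/2\}$.
- If it is no, set $\mu'=(t_1+t_2)/2$ and $\mu=t_2$. Here $t_2$ is finite by Lemma 10.

**Step 2.** (*Refinement.*) Run $\mathrm{Test}(\ell,\mu)$ to obtain $U$ and $s$. Find $s'$ by Lemma 11, and compute $U'=T^n(s',\eta\mu)$.

**Step 3.** (*Update.*) If some $a\in L$ has $U'_a<\varepsilon\ell_a$, *drop* it by setting $\ell_a=0$. Otherwise *refill* by setting $\ell_a=RU_a$ for all $a\notin L$. Go to Step 1.

**Step 4.** (*End of a phase.*) If $L\neq\emptyset$, delete the actions in $L$ and go to Step 0. Otherwise return $v=(-B_\pi)^{-1}c_\pi$ for any remaining policy $\pi$.

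**Theorem 13.** *Algorithm 12 returns $v^*$ after $O(m^3)$ executions of Step 1. It is a linear algorithm with data $c$.*

*Proof.* By Lemma 10, the inequality $s^*_a\le\ell_a$ always holds for $a\in L$. Call $a\in L$ *settled* if also $s^*_a\ge\varepsilon\ell_a$. By (9) and Theorem 9,

$$s^*\le U'\le\kappa\,\Omega(2\eta\mu).\tag{11}$$

So a settled action is never dropped, and it stays settled until the end of the phase.

*Every refill creates a new settled action.* Step 1 ensures that $\mu/2\le\mu'<\mu$, that the test answers yes at $\mu$, and that it answers no at $\mu'$. Put $V=T^n(\ell,\mu')$. Then $U\le\kappa\,\omega(2\ell,2\mu')\le2\kappa V$, that is,

$$RU\le V/\varepsilon.\tag{12}$$

Since nothing was dropped, (11) gives $\varepsilon\ell\le\kappa\,\Omega(2\eta\mu)$. By (6), Lemma 10 and (12), there is a feasible $\bar s$ with
$$\operatorname{gap}(\bar s)\le2\eta\mu\le\gamma\mu',\qquad \gamma\ell\le\bar s\le\Omega(\mu)\le V/\varepsilon .$$
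Using (9),
$$\gamma\,\omega_o(\ell,\mu')\le\omega_o(\bar s,\gamma\mu')=\gamma\mu'+\operatorname{gap}(\bar s)\le2\gamma\mu' .$$
Thus $V_o\le2\kappa\mu'$, which is the first half of (10) at $\mu'$.

By (6) again, there is $\hat s\in\ell+\operatorname{range}B$ with $V/(m\kappa)\le\hat s\le V$. The vector $\tilde s=\bar s+\gamma(\hat s-\ell)$ lies in $c+\operatorname{range}B$ and satisfies
$$\frac{\gamma}{m\kappa}V\le\tilde s\le\frac2\varepsilon V .$$
If $s^*\le V$, then $(1-\frac\varepsilon2)s^*+\frac\varepsilon2\tilde s$ would lie between $\frac{\gamma^2}2V=2\delta V$ and $2V$. By (10), the test would answer yes at $\mu'$, which it does not.

Hence some ordinary action has $s^*_a>V_a$. It is not in $L$, because $s^*\le\ell\le V$ there. The refill gives it the value $RU_a\le V_a/\varepsilon$, so it becomes settled.

A phase therefore has at most $m$ refills. There are at most $m$ consecutive drops, so Step 4 is reached after $O(m^2)$ rounds.

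*Step 4 is correct.* At this point the test answers yes for all small $\mu>0$. The vectors it would return satisfy $s\ge\delta\ell$ and $\operatorname{gap}(s)\le\mu/\varepsilon$. Letting $\mu\to0$ in (5) shows that $L\cap\pi^*=\emptyset$. Deleting $L$ therefore leaves a dominant system with the same $v^*$.

If $L=\emptyset$, those vectors satisfy $0\le s\le3\kappa\mu\,\omega(0,1)$. Letting $\mu\to0$ gives $0\in c+\operatorname{range}B$. Then $s^*=0$ in the current system, and any policy yields $v^*$.

Each phase but the last deletes an action, so there are at most $m$ phases. The quantities $\ell,\mu,\mu',s,s',U,U'$ are all forms in $c$. The lengths of the constants in each subroutine call are bounded independently of the data passed to it. The whole algorithm is therefore linear. ∎

*Remark 14.* A Markov decision problem with transition probabilities $P_{aj}$ and discount factor $\lambda<1$ is the dominant system with $\rho_{aj}=\lambda P_{aj}$ and $\rho_{a0}=1-\lambda$. Theorem 13 covers it with an operation count independent of $\lambda$. In what follows the rates are unknown, and we need linearity as well as strong polynomiality.

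## 5. Finding the vector: nondegenerate case

Write $N=M^T$, and let $M^{(k)}$ be the leading principal submatrix of order $k$. A witness for $M^{(k-1)}$ lets us solve problems that involve one further index.

**Lemma 15.** *Suppose a witness for $M^{(k-1)}$ is given.*

(i) *For $J\subseteq\{1,\dots,k-1\}$, a linear algorithm with data $q$ solves $\mathrm{LCP}(q,N_{JJ})$.*

(ii) *For $J\subseteq\{1,\dots,k\}$, a strongly polynomial algorithm either solves $\mathrm{LCP}(q,N_{JJ})$ or correctly reports that $M^{(k)}\notin\mathbf P$.*

*Proof.* (i) Let $(X,r)$ be the witness, and put $Y=XM^{(k-1)}$. Both $X^T\operatorname{diag}(r)$ and $Y^T\operatorname{diag}(r)$ are **Z**-matrices with positive row sums. Hence the expressions
$$z_i=-(X^T\operatorname{diag}(r)v)_i\quad(i<k),\qquad w_i=q_i-(Y^T\operatorname{diag}(r)v)_i\quad(i\in J)$$
are the slacks of a dominant system in which node $i$ owns $z_i$ and, if $i\in J$, also $w_i$. Its solution has $z_i=0$ outside $J$. On $J$ it has $w=q+N_{JJ}z_J$ and $\min\{z_i,w_i\}=0$. Theorem 13 finds this solution.

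(ii) We may assume $k\in J$. Put $I=J\setminus\{k\}$, let $z(t)$ solve $\mathrm{LCP}(q_I+tN_{Ik},N_{II})$, and set
$$\varphi(t)=q_k+N_{kI}z(t)+N_{kk}t .$$
Both functions are continuous, since $N_{II}\in\mathbf P$. If $\varphi(0)\ge0$, then $(z(0),0)$ is a solution.

Otherwise apply Lemma 5 to the algorithm of (i), followed by the question whether $\varphi(t)\ge0$. On the resulting interval, $z$ and $\varphi$ are known affine functions, and $\varphi(t_1)<0$. If $t_2<\infty$, then $\varphi(t_2)\ge0$, so we obtain a root $t$ and the solution $(z(t),t)$. The same is true if $t_2=\infty$ and the slope of $\varphi$ is positive.

In the remaining case, let $\beta$ be the support of $z(t)$ for large $t$, and let $\alpha=\beta\cup\{k\}$. The slope equals $\det N_{\alpha\alpha}/\det N_{\beta\beta}$. It is nonpositive, so $M^{(k)}\notin\mathbf P$. ∎

**Algorithm 16.**

**Step 0.** (*Initialization.*) Reject if $M_{11}\le0$. Otherwise set $k=1$, $X=(1)$ and $r=(1)$.

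**Step 1.** (*Bordering.*) If $k=n$, accept and return $(X,r)$. Otherwise increase $k$ by one. Use Lemma 15(ii) to solve the $k$ problems (2) for $M^{(k)}$. Use it also to find a solution $z$ of $\mathrm{LCP}((M^{(k)})^Te-e,(M^{(k)})^T)$. Reject if any call reports that $M^{(k)}\notin\mathbf P$.

**Step 2.** (*New witness.*) Assemble $X$ from the solutions of (2). Reject unless $X$ is nonsingular and $r=X^{-T}(z+e)$ is positive. Go to Step 1.

**Theorem 17.** *Algorithm 16 is strongly polynomial on every rational square matrix $M$. It accepts if and only if $M$ is a $\mathbf P$-matrix with an $n$-step vector. On acceptance it returns a witness $(X,r)$ in which $X$ is the canonical matrix, and the $n$-step vectors are exactly the solutions of $Xp>0$.*

*Proof.* Suppose Step 2 does not reject. The inequalities in (2) make $X$ and $XM^{(k)}$ **Z**-matrices. Also $r>0$, $r^TX=(z+e)^T>0$ and $r^TXM^{(k)}\ge e^T$. So $(X,r)$ is a witness for $M^{(k)}$, and Lemma 15 applies at the next stage. On acceptance, the assertions follow from Proposition 4.

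Conversely, property (b) of Proposition 4 passes to principal submatrices. If $M$ has it, every call in Step 1 returns a solution, and Proposition 4 shows that Step 2 never rejects.

There are $O(n^2)$ calls to Lemma 15. It remains to check that encoding lengths do not compound from stage to stage. After a successful stage we have $M^{(k)}\in\mathbf P$. The LCP solutions can then be recomputed from their supports and the original entries of $M$ by Gaussian elimination. Thus the length of each witness is bounded by one fixed polynomial in the length of $M$. ∎

**Corollary 18.** *For rational data, hidden Minkowski matrices can be recognized in strongly polynomial time. If $M$ or $M^T$ is hidden Minkowski, then $\mathrm{LCP}(q,M)$ can be solved in strongly polynomial time from $M$ and $q$ alone.*

*Proof.* Run Algorithm 16 on $M^T$. It accepts exactly when $M$ is hidden Minkowski, and Lemma 15(i) then solves the problem. If $M^T$ is hidden Minkowski, run the algorithm on $M$ and use $p=X^{-1}e$ in Theorem 2. ∎

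The classical method for a hidden Minkowski matrix is Mangasarian's reduction to a linear program [11]. In the other direction, we obtain a class of linear programs described only by its face lattice.

**Corollary 19.** *Let a polytope in $\mathbb R^n$ that is combinatorially equivalent to the $n$-cube be given by its $2n$ rational facet inequalities and one vertex. Then any rational linear function can be maximized over it in strongly polynomial time.*

*Proof.* Use the slacks of the facets through the given vertex as coordinates. The polytope becomes $\{x\ge0:Mx\le p\}$ with $p>0$. A ratio test along each coordinate axis lets us order the rows so that row $i$ defines the facet opposite to $x_i=0$.

For every $\alpha$, the equations $(Mx)_\alpha=p_\alpha$ and $x_j=0$ for $j\notin\alpha$ determine a vertex $x^\alpha$ that lies on no other facet. So $p$ is an $n$-step vector. Both factors in parentheses in (1) are positive, so all principal minors have the sign of the empty one, and $M\in\mathbf P$.

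To maximize $c^Tx$, find the solution $y$ of $\mathrm{LCP}(-c,M^T)$ by Corollary 18, and let $\alpha$ be its support. Then $y$ is dual feasible and satisfies complementary slackness with $x^\alpha$. ∎

## 6. Finding the vector: degenerate case

Put $M_t=M+tI$. Expanding the determinant in the added diagonal terms gives

$$D_{M_t}(\alpha,i;p)=\sum_{\beta:\ i\in\beta\subseteq\alpha}t^{|\alpha|-|\beta|}D_M(\beta,i;p).\tag{13}$$

Hence $\Lambda(M)\subseteq\Lambda(M_t)$ for $t>0$.

Suppose that $M\in\mathbf P_0$ and that $p\in\Lambda(M)$ is positive. The term $\beta=\{i\}$ in (13) is positive, so $p$ is an $n$-step vector for the **P**-matrix $M_t$. Let $x^\alpha(t)$ equal $((M_t)_{\alpha\alpha})^{-1}p_\alpha$ on $\alpha$ and zero elsewhere. By (1), $x^\alpha(t)\ge0$ and $M_tx^\alpha(t)\le p$. Therefore

$$x^\alpha(t)\in\Pi:=\{x\ge0:Mx\le p\}.\tag{14}$$

The polyhedron $\Pi$ is bounded exactly when no nonzero $x\ge0$ has $Mx\le0$. This condition does not depend on $p$.

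**Proposition 20.** *For $p>0$, the following are equivalent.*

(a) *$p\in\Delta_M$ and every PPT of $M$ has a nonnegative diagonal.*

(b) *$p\in\Delta_M$ and $M\in\mathbf P_0$.*

(c) *$M\in\mathbf P_0$, $p\in\Lambda(M)$, and $\Pi$ is bounded.*

*Proof.* Let $p\in\Delta_M$, and let $M_{\beta\beta}$ be singular. A left null vector of $M_{\beta\beta}$ also annihilates $p_\beta$. Hence

$$D_M(\beta\cup\{i\},i;p)=0\quad\text{for every }i,\text{ whether or not }i\in\beta.\tag{15}$$

Assume (a), and let $M_{\alpha\alpha}$ be nonsingular with $\alpha\ne\emptyset$. Some $D_M(\alpha,i;p)$ is nonzero, so by (15) the submatrix on $\beta=\alpha\setminus\{i\}$ is nonsingular. The ratio $\det M_{\alpha\alpha}/\det M_{\beta\beta}$ is a diagonal entry of a PPT, hence positive. Induction on $|\alpha|$ proves (b). The implication from (b) to (a) follows from the formula for these diagonal entries.

Under (b), equations (1) and (15) give $p\in\Lambda(M)$, and $\Pi$ is bounded by Theorem 2. Under (c), the vectors (14) have a limit point $x\ge0$ as $t\to0$, and it satisfies $M_{\alpha\alpha}x_\alpha=p_\alpha$. So (b) and (c) are equivalent. ∎

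A single value of $t$ can represent all small values. Multiply $M$ by the product of its denominators, so that it is integral. Put

$$H=2+\sum_{i,j}|M_{ij}|,\qquad t_0=\tfrac12(nH^n)^{-n}.$$

Each minor of $[\,M_t^T\ \ e\,]$ is an integer polynomial in $t$ whose coefficients have absolute sum at most $H^n$. For a determinant of order at most $n$ whose entries are zeros or such minors, up to sign, this sum is at most $(nH^n)^n$. On $(0,t_0]$, the lowest term of any nonzero polynomial of either kind outweighs the other terms together. So *each of these polynomials has constant sign on $(0,t_0]$.*

**Algorithm 21.**

**Step 1.** (*Perturbation.*) Run Algorithm 16 on $M_{t_0}$, and reject if it rejects. Otherwise record the supports of the solutions of (2) for $M_{t_0}$. Solve $\mathrm{LCP}(-e,M_{t_0}^T)$ by Lemma 15(i), and record that support as well.

**Step 2.** (*Limits.*) Keeping these supports fixed, express the canonical matrix $X(t)$ and the last solution $z(t)$ as rational functions of $t$. Scale the columns of $X(t)^{-1}$ to have sum 1, obtaining $G(t)$. Compute $G=\lim_{t\downarrow0}G(t)$.

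**Step 3.** (*Decision.*) Accept if $Ge>0$ and $z(t)$ stays bounded as $t\downarrow0$. Otherwise reject.

**Theorem 22.** *Algorithm 21 is strongly polynomial on every rational square matrix $M$. It accepts if and only if $\Delta_M\ne\emptyset$ and every PPT of $M$ has a nonnegative diagonal. In that case*
$$\Delta_M=\{p\in\operatorname{pos}G:p>0\},$$
*so $Ge\in\Delta_M$. Membership of a given rational vector in $\Delta_M$ can then also be decided in strongly polynomial time.*

*Proof.* If $M$ has the stated property, then Proposition 20 and (13) show that $M_{t_0}$ is a **P**-matrix with an $n$-step vector. A rejection in Step 1 is therefore correct. Assume from now on that Step 1 does not reject.

We apply the constancy of signs on $(0,t_0]$ three times. First, $M_t\in\mathbf P$ throughout this interval, and hence $M\in\mathbf P_0$. Second, for a fixed support, the components of $z$ and $w$ in the recorded problems are zeros or signed ratios of minors of $[\,M_t^T\ \ e\,]$. The recorded supports thus remain correct. Third, multiplying each row of $X(t)$ by the positive principal minor belonging to its support turns its entries into zeros or signed minors. The principal minors of $X(t)$ thus remain positive. Proposition 4 now gives

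$$\Lambda(M_t)=\{p:X(t)p\ge0\}=\operatorname{pos}G(t)\qquad(0<t\le t_0).$$

The entries of $G(t)$ are rational functions with values in $[0,1]$, so the limit $G\ge0$ exists. By continuity of the determinants $D$, its columns lie in $\Lambda(M)$. Conversely, each $p\in\Lambda(M)$ can be written as $G(t)\lambda(t)$ with $\lambda(t)\ge0$ and $e^T\lambda(t)=e^Tp$. A limit point of $\lambda(t)$ shows that $p\in\operatorname{pos}G$. Hence $\Lambda(M)=\operatorname{pos}G$, and this cone contains a positive vector exactly when $Ge>0$.

Let $p$ be such a vector. We claim that $\Pi$ is bounded if and only if $z(t)$ is. If $z(t)$ is bounded, its limit satisfies $z\ge0$ and $M^Tz\ge e$. Every $x\in\Pi$ then has $e^Tx\le z^TMx\le z^Tp$. Conversely, if $\beta$ is the support of $z(t)$, then
$$p^Tz(t)=p_\beta^T\big((M_t)_{\beta\beta}\big)^{-T}e=e^Tx^\beta(t).$$
By (14), this is bounded when $\Pi$ is. Since $p>0$ and $z(t)\ge0$, the claim follows.

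Proposition 20 now shows that Step 3 is correct and gives the formula for $\Delta_M$. By (13) and continuity, a vector $p$ is in $\Lambda(M)$ exactly when $X(t)p\ge0$ for all small $t>0$. This gives the membership test.

The number $t_0$ has polynomial length and is computed in polynomially many operations in $n$. The numerators and denominators in Step 2 have degree $O(n^2)$, and they can be found by evaluating determinants and interpolating. Limits, boundedness and signs near zero are read from their lowest terms. Together with Theorem 17, this proves strong polynomiality. ∎

**Corollary 23.** *If a rational $\mathbf P_0$-matrix $M$ has an ENS vector, then $\mathrm{LCP}(q,M)$ can be solved for every rational $q$ in strongly polynomial time, without the vector being given. After one strongly polynomial computation on $M$, each $q$ requires at most $\operatorname{rank}(M)$ iterations of Lemke's algorithm.*

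*Proof.* Use $p=Ge$ in Theorem 2. ∎

We have not tried to reduce the degree of the polynomial bounds, which is high because two parametric searches are nested. The method also relies on the principal minors being nonnegative. A matrix such as $\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ has an $n$-step vector but no witness. Our results do not settle whether LCPs with an unknown ENS vector are solvable in strongly polynomial time outside **P**₀.
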